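\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fI}{\mathfrak I}
\newcommand{\fK}{\mathfrak K}
\newcommand{\bE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Second-order entanglement-assisted capacities of arbitrarily varying quantum channels at error below one quarter}
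\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study entanglement-assisted message transmission at a fixed error $\epsilon$ over arbitrarily varying quantum channels with finite-dimensional input and output. For $\epsilon<1/4$, and likewise for $\epsilon=1/2$ and $\epsilon>3/4$, we prove that the logarithm of the optimal number of messages is $nC+\sqrt{nV_\epsilon}\,\Phi^{-1}(\epsilon)+o(\sqrt n)$. The dispersion $V_\epsilon$ is a single-letter minimax of the mutual information variance over the saddle points of the mutual information. The generating set is arbitrary, saddle points need not be unique, and the jammer may prepare entangled states on systems of any dimension. The same expansion holds for compound channels generated by convex sets. Under a regularity condition on the saddle points it holds for every $\epsilon\in(0,1)$. In general a restriction on $\epsilon$ is necessary: for each $\epsilon\neq1/2$ strictly between $1/3$ and $2/3$, the expansion fails for some generating set of two classical channels.
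\end{abstract}

\section{Introduction}

Shared entanglement makes the theory of message transmission over a quantum channel almost as tractable as its classical counterpart. The entanglement-assisted capacity of a known memoryless channel is the maximum of the quantum mutual information over inputs to a single channel use \cite{bsst}. The speed at which optimal codes of fixed error approach this capacity is also given by a single-letter quantity, the dispersion \cite{dtw,fs,bc}.

These results presuppose that the users know the channel and that it stays the same throughout the transmission. The arbitrarily varying quantum channel (AVQC) dispenses with both assumptions. A jammer selects the channel map for each use from a set $\fI$, and the code has to work for every such selection. Boche, Jan\ss en and Kaltenstadler \cite{bjk} proved that the entanglement-assisted capacity of this model is
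\[
 C=\sup_{\rho}\ \inf_{\cN\in\conv(\fI)}I(\rho,\cN),
\]
which is also the capacity of the compound channel generated by $\conv(\fI)$. Together with their strong converse, this determines the largest number $N_n(\epsilon)$ of messages at blocklength $n$ and error $\epsilon$ in the form $\log N_n(\epsilon)=nC+o(n)$.

In this paper we determine the next term. For every set $\fI$ and every $\epsilon\in(0,\frac14)\cup\{\frac12\}\cup(\frac34,1)$ we prove
\begin{equation}\label{eq:intro}
 \log N_n(\epsilon)=nC+\sqrt{nV_\epsilon}\,\Phi^{-1}(\epsilon)+o(\sqrt n).
\end{equation}
The number $V_\epsilon$ is the value of a second game between sender and jammer. Its payoff is the mutual information variance, and both players are confined to strategies that are optimal for the mutual information. The expansion holds for the average and the maximal error, and entanglement of bounded rate suffices. It is valid for the compound channel generated by $\conv(\fI)$, and it remains valid against a jammer who feeds an entangled state into the channel uses.

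Some restriction on $\epsilon$ is unavoidable. An input may achieve the capacity of a worst channel without being an optimal strategy of the sender, because another channel treats it badly. If the tolerated error is large enough, the sender gains at second order by gambling on such an input. The jammer has a corresponding option. We show by examples that \eqref{eq:intro} can fail at each $\epsilon\in(\frac13,\frac23)\setminus\{\frac12\}$. Under a regularity condition which removes these options, \eqref{eq:intro} holds for all $\epsilon\in(0,1)$.

\subsection*{Related work}

The entanglement-assisted capacity of compound channels was found in \cite{bjk} and in \cite{bgw}. Jammers with quantum inputs were introduced in \cite{bdnw}. The AVQC formula of \cite{bjk} was extended to them by Belzig \cite{belzig} for finite-dimensional jammers, and by Cao, Yao and Berta \cite{cyb} for arbitrary ones. These are first-order results. The robustification used in \cite{bjk} and the de Finetti reduction used in \cite{belzig} multiply the error by a polynomial in $n$, so they do not preserve a fixed error.

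For a known channel, Datta, Tomamichel and Wilde \cite{dtw} proved the lower bound in \eqref{eq:intro}, and the upper bound for covariant channels. The general upper bound was recently proved by Fang and Song \cite{fs} and by Berta and Cheng \cite{bc}. Our theorem contains this expansion as the case $|\fI|=1$ and does not use it. For that case, \cite{fs} has a much more precise remainder than ours. Both papers evaluate the information density with the help of the channel environment, as our converse does, and \cite{bc} also relies on a Gaussian comparison for correlated measurement outcomes.

Second-order bounds for classical arbitrarily varying channels are due to Kosut and Kliewer \cite{kk17,kk18}, and minimax variances already appear in their work. The converse proof in \cite{kk18} minimizes the variance over all inputs that are optimal against a fixed worst state distribution. The difference between these inputs and the optimal strategies of the sender is what produces our thresholds. Polyanskiy \cite{pol} showed that perturbations of order $n^{-1/2}$ of the input affect the dispersion of classical compound channels. We use perturbations of this kind for both players.

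Our coding theorem and converse follow from one construction of tests, applied twice with the roles of the players exchanged. It uses Hayashi's pinching inequality \cite{hay} and Lindeberg's replacement method \cite{lin}. The use of affine tangents to entropic functions is familiar from entropy accumulation \cite{dfr}, and unions of projective tests were applied to compound channels in \cite{ajw}. Our encoder is a version of the one in \cite{hdw}.

\section{Notation and conventions}

Hilbert spaces are finite dimensional, except possibly the space $\cH_J$ of the jammer. We write $\cS(\cH)$ for the density operators on $\cH$, $\cC(\cH,\cK)$ for the channels from $\cH$ to $\cK$, $d_A:=\dim\cH_A$, and $\pi$ for the maximally mixed state. Subscripts on states denote marginals, and identity factors are often omitted. The operator norm is $\|\cdot\|$ and the Hilbert--Schmidt norm is $\|\cdot\|_2$. Spectral projections are written as $\{H<r\}$. Logarithms are natural and are taken on the support, and $D(a\|b):=\tr a(\log a-\log b)$. The letter $G$ denotes a standard normal variable with distribution function $\Phi$.

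For a state $\kappa$ on $\cH_1\otimes\cH_2$ we put
\[
 h_\pm(\kappa):=\log\kappa-\log\kappa_2\mp\log\kappa_1,\qquad
 f_\pm(\kappa):=\tr\kappa\,h_\pm(\kappa),\qquad
 g_\pm(\kappa):=\tr\kappa\,h_\pm(\kappa)^2 .
\]
The map $\kappa\mapsto h_\pm(\kappa)\sqrt\kappa$ is continuous, and hence so are $f_\pm$ and $g_\pm$. Indeed, it is continuous once $\log t$ is replaced by $\log(t+\vartheta)$ with $\vartheta>0$. The replacement changes each of the three terms by $(\sum_ip_i\log^2(1+\vartheta/p_i))^{1/2}$ in $\|\cdot\|_2$, where the $p_i$ are the nonzero eigenvalues of the state concerned. This tends to zero uniformly as $\vartheta\to0$.

Let $\psi_\rho$ be the canonical purification of $\rho\in\cS(\cH_A)$ on $\cH_R\otimes\cH_A$. For $\cN\in\cC(\cH_A,\cH_B)$ and $\omega:=(\id\otimes\cN)(\psi_\rho)$, the \emph{mutual information} and its \emph{variance} \cite{dtw} are the continuous functions
\[
 I(\rho,\cN):=f_+(\omega),\qquad V(\rho,\cN):=g_+(\omega)-f_+(\omega)^2 .
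\]
For each $\cN$ we fix a Stinespring isometry $U_\cN:\cH_A\to\cH_B\otimes\cH_E$ with $d_E=d_Ad_B$. The logarithms of two complementary marginals of a pure state act identically on its state vector. Applied to the output on $RBE$, this gives
\begin{equation}\label{eq:dual}
 f_-(U_\cN\rho U_\cN^*)=-f_+(\omega),\qquad g_-(U_\cN\rho U_\cN^*)=g_+(\omega).
\end{equation}

We use the following standard facts, for which see \cite{wilde,sion}. The function $I$ is concave in $\rho$, convex in $\cN$, and at most $2\log d_A$. A continuous concave-convex function on a product of compact convex sets satisfies $\max\min=\min\max$. Relative entropy does not increase under partial trace. By Fannes' inequality, states at distance $O(1/n)$ in a fixed dimension have entropies differing by $O(n^{-1}\log n)$. We also use that $t\mapsto t^s$ for $0<s\le1$ and $t\mapsto-1/t$ are operator monotone on $(0,\infty)$.

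\section{Basic definitions and main results}

We use the codes of \cite{bjk}.

\begin{definition}
An \emph{$(n,L,M)$-code} consists of a pure state $\Psi$ on $\cK_A\otimes\cK_B$ with $\dim\cK_A=L$, encoders $\cE_1,\dots,\cE_M\in\cC(\cK_A,\cH_A^{\otimes n})$, and operators $D_1,\dots,D_M\ge0$ on $\cH_B^{\otimes n}\otimes\cK_B$ with $\sum_mD_m\le\one$. The error of message $m$ on $\cM\in\cC(\cH_A^{\otimes n},\cH_B^{\otimes n})$ is
\[
 1-\tr D_m\big((\cM\circ\cE_m)\otimes\id\big)(\Psi).
\]
The \emph{average} or \emph{maximal error} on a family of channels $\cM$ is obtained by averaging or maximizing over $m$, and then taking the supremum over the family.
\end{definition}

A channel model specifies such a family for each $n$. We fix either of the two error criteria, and an entanglement rate $R_e\in[R_0,\infty]$, where
\[
 R_0:=5\log d_A+2\log d_B+1 .
\]
Let $N_n(\epsilon)$ be the supremum of $M$ over all $(n,L,M)$-codes with $L\le e^{nR_e}$ and error at most $\epsilon$. Our results hold for each choice of the criterion and of $R_e$.

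\subsection{Compound memoryless quantum channels}

The \emph{compound channel} generated by a nonempty set $\fI\subset\cC(\cH_A,\cH_B)$ has the families $\{\cN^{\otimes n}:\cN\in\fI\}$.

For a nonempty compact convex set $\fK\subset\cC(\cH_A,\cH_B)$ let $C:=\max_\rho\min_{\cN\in\fK}I(\rho,\cN)$. The optimal strategies of sender and jammer form the nonempty compact convex sets
\[
 \cS_*:=\{\rho:\ \min_{\cN\in\fK}I(\rho,\cN)=C\},\qquad
 \fK_*:=\{\cN\in\fK:\ \max_\rho I(\rho,\cN)=C\}.
\]
Their product is the set of saddle points of $I$.

\begin{definition}
The \emph{dispersion} of $\fK$ is
\begin{equation}\label{eq:V}
 V_\epsilon:=\begin{cases}
 \displaystyle\min_{\rho\in\cS_*}\max_{\cN\in\fK_*}V(\rho,\cN),&\epsilon<\frac12,\\[2ex]
 \displaystyle\max_{\rho\in\cS_*}\min_{\cN\in\fK_*}V(\rho,\cN),&\epsilon\ge\frac12.
 \end{cases}
\end{equation}
We call $\fK$ \emph{regular} if there is a saddle point $(\rho^\circ,\cN^\circ)$ such that every maximizer of $I(\cdot,\cN^\circ)$ lies in $\cS_*$ and every minimizer of $I(\rho^\circ,\cdot)$ on $\fK$ lies in $\fK_*$.
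\end{definition}

The two optimizations in each line of \eqref{eq:V} may be interchanged (Corollary \ref{cor:affine}). Every one-element set is regular. So is every set with a saddle point at which both players have a unique best response. We are interested in the bounds
\begin{align}
 \log N_n(\epsilon)&\ge nC+\sqrt{nV_\epsilon}\,\Phi^{-1}(\epsilon)-o(\sqrt n),\label{eq:L}\\
 \log N_n(\epsilon)&\le nC+\sqrt{nV_\epsilon}\,\Phi^{-1}(\epsilon)+o(\sqrt n).\label{eq:U}
\end{align}

\begin{theorem}\label{thm:comp}
Consider the compound channel generated by a convex set with closure $\fK$. Then \eqref{eq:L} holds for $\epsilon\in(0,\frac12]\cup(\frac34,1)$, and \eqref{eq:U} holds for $\epsilon\in(0,\frac14)\cup[\frac12,1)$. If $\fK$ is regular, both hold for all $\epsilon\in(0,1)$.
\end{theorem}

\subsection{Arbitrarily varying channels}

The \emph{AVQC} generated by an arbitrary nonempty set $\fI=\{\cN_s\}_{s\in S}$ has the families $\{\cN_{s_1}\otimes\dots\otimes\cN_{s_n}:s^n\in S^n\}$. We associate with it the set $\fK:=\overline{\conv(\fI)}$.

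A \emph{fully quantum AVQC} \cite{bdnw} is given by a channel $\cT\in\cC(\cH_A\otimes\cH_J,\cH_B)$, where $\cH_J$ is any Hilbert space. Its families are
\[
 \{\cT^{\otimes n}(\,\cdot\otimes\sigma):\ \sigma\in\cS(\cH_J^{\otimes n})\},
\]
and $\fK$ is the closure of $\{\cT(\,\cdot\otimes\sigma):\sigma\in\cS(\cH_J)\}$. The jammer knows the code, but has no access to the message, the shared state or the transmitted systems. An AVQC is the special case $\cH_J=\ell^2(S)$, $\cT(a\otimes\sigma)=\sum_s\langle s|\sigma|s\rangle\cN_s(a)$, with the same errors and the same $\fK$.

Our main result sharpens the AVQC coding theorem and strong converse of \cite{bjk}, as well as their extensions in \cite{belzig,cyb}.

\begin{theorem}\label{thm:av}
For every AVQC and every fully quantum AVQC, \eqref{eq:L} holds for $\epsilon\in(0,\frac12]\cup(\frac34,1)$, and \eqref{eq:U} holds for $\epsilon\in(0,\frac14)\cup[\frac12,1)$. In particular,
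\[
 \log N_n(\epsilon)=nC+\sqrt{nV_\epsilon}\,\Phi^{-1}(\epsilon)+o(\sqrt n)
 \qquad\text{for }\epsilon\in(0,\tfrac14)\cup\{\tfrac12\}\cup(\tfrac34,1).
\]
If $\fK$ is regular, this expansion holds for all $\epsilon\in(0,1)$.
\end{theorem}

Since $N_n(\epsilon)$ is monotone in $\epsilon$, it follows that $\log N_n(\epsilon)=nC+O(\sqrt n)$ for every $\epsilon\in(0,1)$, also without regularity. The next theorem shows that the constants $\frac14$ and $\frac34$ cannot be moved past $\frac13$ and $\frac23$.

\begin{theorem}\label{thm:ex}
For each $\epsilon\in(\frac13,\frac12)$ there is an AVQC generated by two classical channels for which \eqref{eq:U} fails. For each $\epsilon\in(\frac12,\frac23)$ there is such an AVQC for which \eqref{eq:L} fails.
\end{theorem}

\section{Proofs}

\subsection{Universal tests}

We describe the coding theorem and the converse in a common language. A designer chooses $x\in\cX$, an opponent chooses $y\in\cY$, and together they produce a state $\kappa(x,y)$ on $\cH_1\otimes\cH_2$. The opponent acts through the input $\cH_O$ of a channel $T_x$. There are two cases.
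\[
\begin{array}{l|l|l}
 &\text{case }(+)\text{, coding}&\text{case }(-)\text{, converse}\\\hline
 \cX,\ \cY&\cS(\cH_A),\ \fK&\fK,\ \cS(\cH_A)\\
 \cH_1,\ \cH_2,\ \cH_O&\cH_R,\ \cH_B,\ \cH_J&\cH_B,\ \cH_E,\ \cH_A\\
 \kappa(x,y)&(\id\otimes y)(\psi_x)&U_xyU_x^*\\
 T_x(\sigma)&(\id\otimes\cT)(\psi_x\otimes\sigma)&U_x\sigma U_x^*\\
 F(x,y),\ F_*&I(x,y),\ C&-I(y,x),\ -C\\
 \cX_*,\ \cY_*&\cS_*,\ \fK_*&\fK_*,\ \cS_*
\end{array}
\]
We fix one case, drop the sign from $h,f,g$, and write $V(x,y)$ for the variance of the corresponding pair of state and channel. By \eqref{eq:dual}, $F=f(\kappa)$ and $V=g(\kappa)-F^2$ in both cases. The function $F$ is concave in $x$ and convex in $y$, with value $F_*$ and optimal sets $\cX_*,\cY_*$. The state $\kappa(x,y)$ is affine in $y$. Each $\sigma\in\cS(\cH_O)$ determines a $y\in\cY$ with $T_x(\sigma)=\kappa(x,y)$ for all $x$. We write $T_{x^n}:=T_{x_1}\otimes\dots\otimes T_{x_n}$, and $\tr_1$ for the partial trace over $\cH_1^{\otimes n}$.

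\begin{definition}
A projection $\Pi$ on $(\cH_1\otimes\cH_2)^{\otimes n}$ is a \emph{test of level $r$ for $x^n$} if
\begin{equation}\label{eq:level}
 \tr_1[(\alpha\otimes\one)\Pi]\le e^{-r}\one .
\end{equation}
Here $\alpha=\bigotimes_i(\psi_{x_i})_R$ in case $(+)$, while in case $(-)$ we require $\alpha=\tau^{-1}$ for some positive definite state $\tau$ on $\cH_1^{\otimes n}$.

A \emph{random test} of level $r$ is a random pair $(x^n,\Pi)$ of this kind with finitely many values, where $x^n$ is a mixture of i.i.d.\ sequences that use at most two letters each. Its \emph{rejection operator} is $E:=\bE\,T_{x^n}^*(\one-\Pi)$.
\end{definition}

The left side of \eqref{eq:level} is monotone in each of the positive operators $\alpha$ and $\Pi$. The norm $\|E\|$ is the worst rejection probability over all states on $\cH_O^{\otimes n}$. Put
\[
 a(\delta):=\max_{x\in\cX_*}\min_{y\in\cY_*}\Phi^{-1}(\delta)\sqrt{V(x,y)} .
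\]

\begin{proposition}\label{prop:test}
Let $\delta\in(0,\frac12]\cup(\frac34,1)$, or let $\delta\in(0,1)$ and $\fK$ be regular. For each $r<a(\delta)$ there is a $\delta'<\delta$ such that, for all large $n$, there is a random test of level $nF_*+r\sqrt n$ with $\|E\|\le\delta'$.
\end{proposition}

The proof uses four lemmas. For $n\ge2$, a \emph{reference state for $x$} is a state
\[
 \theta=(1-\tfrac1n)\,\kappa(x,y)+\tfrac1n\,\pi\qquad(y\in\cY).
\]
The logarithms of $\theta$ and of its marginals have norm $O(\log n)$. The first lemma replaces $F$ and $V$ by moments of a single observable. Its error terms depend only on $n$, $d_A$ and $d_B$.

\begin{lemma}\label{lem:tangent}
Let $x\in\cX$, and let $\ell$ be a continuous affine function on $\cY$. There is a reference state $\theta$ for $x$ such that $H:=h(\theta)$ satisfies
\begin{equation}\label{eq:tangent}
 \tr\kappa(x,y)H+\ell(y)\ \ge\ \min_{\cY}\big(F(x,\cdot)+\ell\big)-O(n^{-1}\log n)\qquad(y\in\cY).
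\end{equation}
If $x\in\cX_*$ and $\ell=0$, then in addition
\begin{equation}\label{eq:stable}
 \tr\kappa(x,y)(H-F_*)^2=V(x,y)+o(1)\qquad\text{whenever }F(x,y)\le F_*+n^{-1/4}.
\end{equation}
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{corollary}\label{cor:affine}
On $\cS_*\times\fK_*$ the function $V$ is affine in each argument. Hence the optimizations in each line of \eqref{eq:V} may be interchanged.
\end{corollary}

\begin{proof}
Let $x\in\cX_*$. Then $F(x,\cdot)=F_*$ on $\cY_*$, so \eqref{eq:stable} exhibits $V(x,\cdot)$ on $\cY_*$ as a limit of affine functions. Apply this in both cases and use the minimax theorem. Case $(+)$ is available for every $\fK$, by taking the AVQC generated by $\fK$.
\end{proof}

The second lemma compares a test with a sum of single-site observables. The comparison is an operator inequality, so it applies to every state the opponent can prepare.

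\begin{lemma}\label{lem:pinch}
To each reference state $\theta$ one can assign a Hermitian operator $\tilde h(\theta)$ with
\begin{equation}\label{eq:tilde}
 \|\tilde h(\theta)-h(\theta)\|=O(n^{-2/3}\log^3n)
\end{equation}
and the following property. Let $\theta^{(i)}$ be a reference state for $x_i$, $1\le i\le n$, where at most two distinct states occur. Let $\tilde H$ be the sum of the operators $\tilde h(\theta^{(i)})$, the $i$-th acting on site $i$. Then for each real $r$ there is a test $\Pi$ of level $r$ for $x^n$ with
\[
 \one-\Pi\le\{\tilde H<r+\Delta_n\}+\tfrac1n\one,
\]
where $\Delta_n=O(n^{1/3}\log n)$ depends only on $n$ and the dimensions.
\end{lemma}

\begin{proof}
Put $s:=n^{-1/3}$, $\zeta:=\theta_1^{\pm1}\otimes\theta_2$, and
\[
 \tilde h(\theta):=s^{-1}\log\big(\zeta^{-s/2}\theta^s\zeta^{-s/2}\big).
\]
We have $h(\theta)=\log\theta-\log\zeta$. The power series in $s$ of $\zeta^{-s/2}\theta^s\zeta^{-s/2}$ and of $e^{sh(\theta)}$ agree up to and including order $s^2$. The two operators therefore differ by $O(s^3\log^3n)$. Both tend to $\one$, and the logarithm is Lipschitz near $\one$. This proves \eqref{eq:tilde}.

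Let $\Theta:=\bigotimes_i\theta^{(i)}$, $\hat\alpha:=\Theta_1^{\pm1}$ and $\beta:=\Theta_2$. Let $\cP$ be the pinching by the tensor products of the eigenprojections of $\hat\alpha$ and of $\beta$. There are at most $\nu:=(n+1)^{2(d_1+d_2)}$ such products. The pinching inequality \cite{hay} thus gives $\cP(\Theta)\ge\Theta/\nu$. Since $\cP(\Theta)$ commutes with $\hat\alpha$ and $\beta$, we can define
\[
 \Lambda:=\cP(\Theta)(\hat\alpha\otimes\beta)^{-1}>0,\qquad\Pi:=\{\Lambda\ge4e^r\}.
\]
From $\tr_1\cP(\Theta)=\beta$ we get $\tr_1[\hat\alpha\Lambda]=\one$, and hence $\tr_1[\hat\alpha\Pi]\le\frac14e^{-r}\one$. In case $(-)$, $\hat\alpha$ is the inverse of a state. In case $(+)$, $\hat\alpha\ge(1-\frac1n)^n\alpha\ge\alpha/4$. So $\Pi$ has level $r$.

Operator monotonicity of $t^s$ gives
\[
 \Lambda^s=(\hat\alpha\otimes\beta)^{-s/2}\,\cP(\Theta)^s\,(\hat\alpha\otimes\beta)^{-s/2}
 \ \ge\ \nu^{-s}(\hat\alpha\otimes\beta)^{-s/2}\,\Theta^s\,(\hat\alpha\otimes\beta)^{-s/2}=\nu^{-s}e^{s\tilde H}.
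\]
Inversion reverses the operator order, so
\[
 \one-\Pi\ \le\ (n+1)\big(n+(4e^r)^{-s}\Lambda^s\big)^{-1}\ \le\ (n+1)\big(n+e^{s(\tilde H-r-\log4\nu)}\big)^{-1}.
\]
Set $\Delta_n:=\log4\nu+2s^{-1}\log n$. The last expression is a function of $\tilde H$ which is at most $1+\frac1n$ everywhere, and at most $\frac1n$ where $\tilde H\ge r+\Delta_n$.
\end{proof}

The third lemma is a one-sided central limit theorem for entangled states.

\begin{lemma}\label{lem:clt}
Fix real numbers $c,v,r_0$ and $\gamma>0$. For each $n$, let a measurement on $\cH_O$ with finitely many real outcomes $Z=O(\log n)$ and an operator $W\ge0$ with $\|W\|=O(\log^2n)$ be given. Suppose that, uniformly in $\sigma\in\cS(\cH_O)$,
\begin{equation}\label{eq:moments}
 \bE_\sigma Z\ge\frac{c\,(v-\tr\sigma W)-o(1)}{\sqrt n},\qquad\bE_\sigma Z^2=\tr\sigma W+o(1).
\end{equation}
Perform the measurement on each of $n$ sites. Then, uniformly in $\sigma\in\cS(\cH_O^{\otimes n})$,
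\[
 \Pr\nolimits_\sigma\Big[\sum_iZ_i\le(r_0-\gamma)\sqrt n\Big]\le\tr\sigma\,p_c(\overline W)+o(1),
\]
where $\overline W:=\frac1n\sum_iW_i$ and $p_c(w):=\Pr[c(v-w)+\sqrt w\,G\le r_0]$.
\end{lemma}

\begin{proof}
Choose a smooth nonincreasing function $u$ which equals $1$ on $(-\infty,r_0-\gamma]$ and $0$ on $[r_0,\infty)$. Define a second single-site measurement as follows. Measure $W$, and on outcome $w$ return $Y:=c(v-w)/n+\sqrt{w/n}\,G$ with a fresh normal variable $G$. Uniformly in $\sigma\in\cS(\cH_O)$,
\[
 \bE_\sigma\frac Z{\sqrt n}\ge\bE_\sigma Y-o(1/n),\qquad\bE_\sigma\frac{Z^2}n=\bE_\sigma Y^2+o(1/n),
\]
and the third absolute moments of $Z/\sqrt n$ and $Y$ are $o(1/n)$. Since $u'\le0$, Taylor's theorem gives
\[
 \bE_\sigma\,u(t+Z/\sqrt n)\le\bE_\sigma\,u(t+Y)+o(1/n)
\]
uniformly in $t\in\mathbb R$ and $\sigma$. This is an inequality between operators on $\cH_O$. It is preserved when we tensor with the measurement operators of the other $n-1$ sites and integrate, with $t$ the sum of the outcomes at those sites.

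We may therefore replace $Z_i/\sqrt n$ by $Y_i$ one site at a time, in any state on $\cH_O^{\otimes n}$. This yields $\bE\,u(\sum_iZ_i/\sqrt n)\le\bE\,u(\sum_iY_i)+o(1)$. Given the outcomes $w_i$, with mean $\bar w$, the sum $\sum_iY_i$ is distributed as $c(v-\bar w)+\sqrt{\bar w}\,G$. Finally, $\bar w$ is distributed as the outcome of measuring $\overline W$.
\end{proof}

The last lemma is the source of the constant $\frac14$.

\begin{lemma}\label{lem:quarter}
If $\Phi(-z)\le\frac14$, then for all $t>0$
\[
 q(t):=\tfrac34\,\Phi(-z/t)+\tfrac14\,\Phi(z/t-2zt)\ \ge\ \Phi(-z).
\]
\end{lemma}

\begin{proof}
We have $q(0+)=\frac14$, $q(1)=\Phi(-z)$, and
\[
 q'(t)=\frac z{4t^2}\,\Phi'(z/t)\,\Big(3-(1+2t^2)\,e^{2z^2(1-t^2)}\Big).
\]
So $q'(t)$ has the sign of $b(u):=2z^2u-\log(1+2u/3)$ at $u=t^2-1$. The function $b$ is convex, $b(0)=0$, and $b'(0)=2z^2-\frac23>0$ because $z\ge\Phi^{-1}(\frac34)>0.6$. Hence $b>0$ on $(0,\infty)$, and on $(-1,0)$ the sign of $b$ changes at most once, from positive to negative. It follows that $\inf q=\min\{q(0+),q(1)\}=\Phi(-z)$.
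\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:test}]
\emph{Step 1: parameters.} The function $a$ is continuous and nondecreasing, with $a(\frac12)=0$. We can thus choose $\delta_0<\delta$ with $r<a(\delta_0)$ so that one of the following holds:
\[
 \text{(i) }\delta_0<\tfrac12;\qquad
 \text{(ii) }r\ge0,\ \delta_0>\tfrac34;\qquad
 \text{(iii) }r\ge0,\ \delta_0>\tfrac12,\text{ and $\fK$ is regular}.
\]
Indeed, (i) can be arranged whenever $r<0$, and $r\ge0$ forces $\delta>\frac12$. Put $z:=\Phi^{-1}(\delta_0)$ and fix $\delta'\in(\delta_0,\delta)$. By the definition of $a(\delta_0)$, there are $x\in\cX_*$ and $v>0$ with
\begin{equation}\label{eq:choice}
 r<r_0:=z\sqrt v,\qquad z\,(V(x,y)-v)>0\quad(y\in\cY_*).
\end{equation}
Set $\gamma:=(r_0-r)/3$.

In (iii) we may also assume that the minimizers of $F(x,\cdot)$ are exactly the points of $\cY_*$. By regularity, some $x^\circ\in\cX_*$ has this property. By concavity of $F$ in its first argument, so does $(1-t)x+tx^\circ$ for $0<t\le1$. For small $t$ this point still satisfies \eqref{eq:choice}.

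Apply Lemma \ref{lem:tangent} to $x$ and $\ell=0$, obtaining $\theta$ and $H$. Put
\[
 w(y):=\tr\kappa(x,y)(H-F_*)^2,\qquad W:=T_x^*\big((H-F_*)^2\big).
\]

\emph{Step 2: tests with a prescribed drift.} Fix a real $c$ with $cz\ge0$. We construct, for large $n$, a random test of level $nF_*+(r+\gamma)\sqrt n$ whose rejection operator satisfies
\begin{equation}\label{eq:Ec}
 E_c\le p_c(\overline W)+o(1)\one .
\end{equation}
Note that $\overline W$ does not depend on $c$.

Let $\eta:=n^{-1/8}$, $\lambda:=n^{-3/8}$ and $\ell(y):=c\lambda(w(y)-v)$. In (i) and (ii), let $\overline F(y):=\max_{\cX}F(\cdot,y)$. The minimax theorem gives an $x'\in\cX$ with
\[
 \min_\cY\big(F(x',\cdot)+\ell\big)=\min_\cY\big(\overline F+\ell\big).
\]
In (iii), let $\overline F:=F(x,\cdot)$ and $x':=x$, so that the same identity holds. In all three situations $\overline F$ is continuous, $\overline F\ge F(x,\cdot)$, and $\overline F$ attains its minimum $F_*$ exactly on $\cY_*$.

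We claim that $\min_\cY(\overline F+\ell)\ge F_*-o(\lambda)$. If $\overline F(y)>F_*+n^{-1/4}$, then $\overline F(y)+\ell(y)\ge F_*$ for large $n$, because $|\ell|=O(n^{-3/8}\log^2n)$. For the remaining $y$, \eqref{eq:stable} gives $w(y)=V(x,y)+o(1)$. By compactness, these $y$ lie within distance $o(1)$ of $\cY_*$. Continuity of $V$ and \eqref{eq:choice} then give $\ell(y)\ge-o(\lambda)$, uniformly in $y$. This proves the claim.

Apply Lemma \ref{lem:tangent} to $x'$ and $\ell$, obtaining $\theta'$ and $H'$. For all $y\in\cY$ we now have
\begin{equation}\label{eq:drift}
 \tr\kappa(x,y)H-F_*\ge-O(n^{-1}\log n),\qquad
 \tr\kappa(x',y)H'-F_*\ge c\lambda\,(v-w(y))-o(\lambda).
\end{equation}
Independently for each site $i$, let $(x_i,\theta^{(i)})$ equal $(x',\theta')$ with probability $\eta$, and $(x,\theta)$ otherwise. Given these choices, let $\Pi$ be the test of level $nF_*+(r_0-2\gamma)\sqrt n=nF_*+(r+\gamma)\sqrt n$ from Lemma \ref{lem:pinch}.

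Consider the measurement on the $i$-th copy of $\cH_O$ which makes this random choice, applies $T_{x_i}$, and measures $\tilde h(\theta^{(i)})-F_*$. Call its outcome $Z_i$. Since $\Delta_n=o(\sqrt n)$, Lemma \ref{lem:pinch} gives, for large $n$ and all $\sigma$,
\[
 \tr\sigma E_c\le\Pr\nolimits_\sigma\Big[\sum_iZ_i\le(r_0-\gamma)\sqrt n\Big]+\tfrac1n .
\]
The first condition in \eqref{eq:moments} follows from \eqref{eq:drift}, \eqref{eq:tilde} and $\eta\lambda=n^{-1/2}$. The second follows from \eqref{eq:tilde} and $\eta\log^2n\to0$. Lemma \ref{lem:clt} now yields \eqref{eq:Ec}.

\emph{Step 3: situation (i).} Here $z<0$. Take $c:=z/(2\sqrt v)$. Then
\[
 r_0-c(v-w)=z\,\frac{v+w}{2\sqrt v}\le z\sqrt w\qquad(w\ge0).
\]
So $p_c(w)\le\Phi(z)=\delta_0$ for $w>0$. Also $p_c(0)=0$. Hence $\|E_c\|\le\delta_0+o(1)$.

\emph{Step 4: situation (ii).} Use the test for $c=0$ with probability $\frac34$, and the test for $c=2z/\sqrt v$ with probability $\frac14$. For $w=vt^2$ with $t>0$, Lemma \ref{lem:quarter} gives
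\[
 \tfrac34p_0(w)+\tfrac14p_c(w)=\tfrac34\Phi(z/t)+\tfrac14\Phi(2zt-z/t)=1-q(t)\le\delta_0 .
\]
At $w=0$ the left side is $\frac34<\delta_0$. By \eqref{eq:Ec}, the mixed test has $\|E\|\le\delta_0+o(1)$.

\emph{Step 5: situation (iii).} Here $x^n=(x,\dots,x)$ always. Let $\Pi_0$ and $\Pi_c$ be independent copies of the tests from Step 2 for the parameters $0$ and $c>0$, and put
\[
 \Pi:=\{\Pi_0+\Pi_c\ge1/n\}\ \le\ n(\Pi_0+\Pi_c).
\]
In case $(+)$ the two tests have the same $\alpha$. In case $(-)$ let $\tau$ be the mean of their states $\tau_0,\tau_c$, so that $\tau^{-1}\le2\tau_j^{-1}$ for $j\in\{0,c\}$. In either case the level drops by at most $\log4n$, which is at most $\gamma\sqrt n$ for large $n$.

We have $\|(\one-\Pi)\Pi_j\|\le n^{-1/2}$. So $\|(\one-\Pi)\xi\|\le\|(\one-\Pi_j)\xi\|+n^{-1/2}$ for unit vectors $\xi$, which gives $\one-\Pi\le\one-\Pi_j+3n^{-1/2}\one$. Therefore $E\le p_j(\overline W)+o(1)\one$ for both $j$. For $0<v'<v$ and $P:=\{\overline W<v'\}$ we obtain
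\[
 \|E\|^{1/2}\le\|E^{1/2}(\one-P)\|+\|E^{1/2}P\|
 \le\Phi\big(z\sqrt{v/v'}\big)^{1/2}+\Big(\sup_{0\le w<v'}p_c(w)\Big)^{1/2}+o(1).
\]
The first term tends to $\sqrt{\delta_0}$ as $v'\to v$. For fixed $v'$, the second tends to zero as $c\to\infty$. Fixing first $v'$ and then $c$ gives $\|E\|\le\delta'$ for large $n$.
\end{proof}

\subsection{Compound memoryless channels}

We now use case $(-)$ to prove the converse. It holds already against memoryless jammers, and for unlimited entanglement.

\begin{proposition}\label{prop:converse}
Let $\epsilon\in(0,\frac14)\cup[\frac12,1)$, or let $\epsilon\in(0,1)$ and $\fK$ be regular. Let $b>\sqrt{V_\epsilon}\,\Phi^{-1}(\epsilon)$. For large $n$, every $(n,L,M)$-code with $\log M\ge nC+b\sqrt n$ has average error greater than $\epsilon$ on $\cN^{\otimes n}$ for some $\cN\in\fK$.
\end{proposition}

The following lemma shows that the part of the output which passes a test carries few messages.

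\begin{lemma}\label{lem:dom}
Let $\tau$ be a positive definite state on a system $B$, and let $\Pi$ be a projection on $BE$ with $\tr_B[\tau^{-1}\Pi]\le e^{-r}\one_E$. For every unit vector $\xi$ on $BEE'K$ with marginal $\xi_K$,
\[
 \tr_{EE'}\big(\Pi|\xi\rangle\langle\xi|\Pi\big)\le e^{-r}\,\tau\otimes\xi_K .
\]
\end{lemma}

\begin{proof}
Take a Schmidt decomposition $\xi=\sum_k\sqrt{p_k}\,\xi_k\otimes e_k$ with $e_k$ in $K$, and extend $\{e_k\}$ to a basis. Let $\varphi=\sum_k\varphi_k\otimes e_k$ be a vector on $BK$ and $\chi$ a unit vector on $EE'$. Put $a_k:=(\one_B\otimes\langle\chi|)\tau^{-1/2}\Pi\xi_k$. Since $\sum_k|\xi_k\rangle\langle\xi_k|\le\one$,
\[
 \sum_k\|a_k\|^2\le\langle\chi|\tr_B[\tau^{-1/2}\Pi\tau^{-1/2}]\otimes\one_{E'}|\chi\rangle\le e^{-r}.
\]
By the Cauchy--Schwarz inequality,
\[
 |\langle\varphi\otimes\chi,\Pi\xi\rangle|^2=\Big|\sum_k\sqrt{p_k}\,\langle\tau^{1/2}\varphi_k,a_k\rangle\Big|^2\le e^{-r}\langle\varphi|\tau\otimes\xi_K|\varphi\rangle .
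\]
Maximizing over $\chi$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:converse}]
By Corollary \ref{cor:affine}, $a(1-\epsilon)=-\sqrt{V_\epsilon}\,\Phi^{-1}(\epsilon)$ in case $(-)$. Choose $r$ with $-b<r<a(1-\epsilon)$. Proposition \ref{prop:test} provides $\delta'<1-\epsilon$ and a random test $(x^n,\Pi)$ of level $-nC+r\sqrt n$ with $\|E\|\le\delta'$.

Given a code, purify $(\cE_m\otimes\id)(\Psi)$ with a system $E'$ and apply $\bigotimes_iU_{x_i}$. Call the resulting vector $\xi_m$. Its marginal on $\cK_B$ is $\Psi_{\cK_B}$ for every $m$. Lemma \ref{lem:dom} and $\sum_mD_m\le\one$ give
\[
 \frac1M\sum_m\|D_m^{1/2}\Pi\xi_m\|^2\le\frac{e^{nC-r\sqrt n}}M\le e^{-(r+b)\sqrt n}.
\]
Let $\sigma\in\cS(\cH_A^{\otimes n})$ be the channel input averaged over the messages. It does not depend on $(x^n,\Pi)$, so
\[
 \bE\,\frac1M\sum_m\|(\one-\Pi)\xi_m\|^2=\tr\sigma E\le\delta' .
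\]
By the triangle inequality, for large $n$,
\[
 \bE\,\frac1M\sum_m\|D_m^{1/2}\xi_m\|^2\le\Big(e^{-(r+b)\sqrt n/2}+\sqrt{\delta'}\Big)^2<1-\epsilon .
\]
The left side is the average success probability on the channel $\bE\,(x_1\otimes\dots\otimes x_n)$. Since $x^n$ is a mixture of i.i.d.\ sequences and $\fK$ is convex, this channel is a mixture of channels $\cN^{\otimes n}$ with $\cN\in\fK$. On one of them the average error exceeds $\epsilon$.
\end{proof}

\subsection{Arbitrarily varying channels}

Case $(+)$ gives the coding theorem, against the strongest of our jammers.

\begin{proposition}\label{prop:coding}
Consider a fully quantum AVQC. Let $\epsilon\in(0,\frac12]\cup(\frac34,1)$, or let $\epsilon\in(0,1)$ and $\fK$ be regular. Let $b<\sqrt{V_\epsilon}\,\Phi^{-1}(\epsilon)$. For large $n$ there is an $(n,L,M)$-code with $M=\lceil e^{nC+b\sqrt n}\rceil$, $L\le e^{nR_0}$ and maximal error at most $\epsilon$.
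\end{proposition}

We first show that shared randomness can be absorbed into the entangled state at bounded rate. The cyclic shift in the proof is taken from \cite{bjk}.

\begin{lemma}\label{lem:derand}
For every random $(n,L,M)$-code there is an $(n,L',M)$-code with $L'\le((d_Ad_B)^{2n}+1)LM$ whose maximal error on each $\cM\in\cC(\cH_A^{\otimes n},\cH_B^{\otimes n})$ equals the expected average error of the random code on $\cM$.
\end{lemma}

\begin{proof}
The average success probability of a code is a linear functional of $\cM$, and these functionals lie in a bounded subset of a real space of dimension $(d_Ad_B)^{2n}$. The expected functional lies in their convex hull. By Carath\'eodory's theorem it is a convex combination of the functionals of at most $(d_Ad_B)^{2n}+1$ codes. Let these have weights $p_j$ and state vectors $\Psi_j$. The users share
\[
 \sum_j\sum_{k=1}^M\sqrt{p_j/M}\ |j,k\rangle\otimes|j,k\rangle\otimes\Psi_j .
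\]
Each reads $(j,k)$, and they use code $j$ with the messages shifted by $k$ modulo $M$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:coding}]
In case $(+)$ we have $a(\epsilon)=\sqrt{V_\epsilon}\,\Phi^{-1}(\epsilon)$. Choose $r\in(b,a(\epsilon))$. Proposition \ref{prop:test} provides $\delta'<\epsilon$ and a random test $(x^n,\Pi)$ of level $nC+r\sqrt n$ with $\|E\|\le\delta'$.

Given $(x^n,\Pi)$, the users share $\psi:=\bigotimes_i\psi_{x_i}$, and the receiver holds $R^n$. Write $\alpha=\sum_j\alpha_jP_j$ for the spectral decomposition of the marginal on $R^n$. It has at most $\nu':=(n+1)^{2d_A}$ terms. For each message $m$, draw independently a Haar distributed unitary $v_m$ from the group of unitaries on $R^n$ that commute with $\alpha$. The pure states $v_m\psi v_m^*$ and $\psi$ have the same marginal on $R^n$. The sender can therefore turn the latter into the former by a unitary on $A^n$, and this is the encoder for $m$.

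If the jammer uses $\sigma$, the receiver holds $v_m\omega v_m^*$ with $\omega:=T_{x^n}(\sigma)$. Let $\Pi_m:=v_m\Pi v_m^*$, $\Sigma:=\sum_m\Pi_m$ and $D_m:=\Sigma^{-1/2}\Pi_m\Sigma^{-1/2}$. The Hayashi--Nagaoka inequality \cite[Lemma 2]{hn} states that
\[
 \one-(A+B)^{-1/2}A(A+B)^{-1/2}\le(1+t)(\one-A)+(2+t+t^{-1})B
\]
for $0\le A\le\one$, $B\ge0$ and $t>0$. We use it with $A=\Pi_m$, $B=\Sigma-\Pi_m$ and $t=1/n$.

Since $\omega$ has marginal $\alpha$ on $R^n$, averaging over $v_m$ gives
\[
 \bE\,v_m\omega v_m^*=\sum_j\frac{P_j}{\tr P_j}\otimes\tr_1[P_j\omega]=\sum_j\alpha_jP_j\otimes\tau_j\le\sum_j\alpha\otimes\tau_j
\]
with states $\tau_j$ on $B^n$. For $m'\neq m$, the unitary $v_{m'}^*v_m$ is again Haar distributed. By \eqref{eq:level},
\[
 \bE\,\tr\Pi_{m'}v_m\omega v_m^*\le\nu'e^{-nC-r\sqrt n}.
\]
Hence, for every $\sigma$, the expected average error is at most
\[
 (1+\tfrac1n)\,\delta'+(n+3)\,\nu'e^{-(r-b)\sqrt n},
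\]
which is below $\epsilon$ for large $n$. Now apply Lemma \ref{lem:derand} with $L=d_A^n$. Since $C\le2\log d_A$, the resulting code has $L'\le e^{nR_0}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:comp} and \ref{thm:av}]
Proposition \ref{prop:coding} gives \eqref{eq:L} for fully quantum AVQCs, and thus for AVQCs. A code for an AVQC also serves for the compound channel with the same generating set.

In each of the three models, the error of a code is at least its average error on $\cN^{\otimes n}$ for all $\cN$ in a dense subset of $\fK$. For an AVQC this holds because $\cN^{\otimes n}$ is a mixture of admissible channels when $\cN\in\conv(\fI)$. By continuity it holds for all $\cN\in\fK$. Proposition \ref{prop:converse} therefore gives \eqref{eq:U}.
\end{proof}

We end the section with the counterexamples.

\begin{proof}[Proof of Theorem \ref{thm:ex}]
Let $\delta:=\min\{\epsilon,1-\epsilon\}\in(\frac13,\frac12)$. Choose an integer $k\ge2$ so large that
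\begin{equation}\label{eq:beta}
 \beta:=\frac1{k\sqrt{\delta-1/3}}<\frac{|\Phi^{-1}(\epsilon)|}{\sqrt k}.
\end{equation}
For a mode $\mu\in\{\mathsf a,\mathsf b\}$ and bits $s,t$, define $j(\mu,s,t)$ by
\[
 j(\mathsf a,0,t)=1,\qquad j(\mathsf a,1,t)=0,\qquad j(\mathsf b,0,t)=2t,\qquad j(\mathsf b,1,t)=k .
\]
Let $\mu=\mathsf a$ with probability $\frac13$, let $t_1,\dots,t_n$ be independent fair bits, and put $J:=\sum_ij(\mu,s_i,t_i)$. We claim that for every $s^n$
\begin{equation}\label{eq:gamble}
 \Pr[J<n-\beta\sqrt n]\le\delta'':=\frac13+\frac2{3k^2\beta^2}<\delta .
\end{equation}
Let $l$ be the number of ones in $s^n$. In mode $\mathsf a$ we have $J=n-l$. In mode $\mathsf b$, $J$ is symmetric about $n+(k-1)l$ and has variance at most $n$. If $l\le\beta\sqrt n$, the probability is thus at most $\frac23\cdot\frac12=\frac13$. If $l>\beta\sqrt n$, Chebyshev's inequality bounds it by $(k\beta)^{-2}$ in mode $\mathsf b$. This proves \eqref{eq:gamble}.

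Both examples measure their input in a fixed basis and draw a fair bit $t$. They then turn a word $u\in\{0,1\}^k$ into a word $u'$ by keeping an initial segment and replacing the other bits by fresh fair bits.
\begin{itemize}
\item For $\epsilon<\frac12$, the sender inputs $(\mu,u)$ and the jammer chooses $s$. The segment has length $j(\mu,s,t)$, and the output is $(s,t,u')$.
\item For $\epsilon>\frac12$, the sender inputs $(s,u)$ and the jammer chooses $\mu$. The segment has length $k-j(\mu,s,t)$, and the output is $(\mu,t,u')$.
\end{itemize}
The functions $I$ and $V$ are unchanged when $\rho$ is conjugated by a diagonal unitary or by a translation of $u$. By concavity of $I$ and Corollary \ref{cor:affine}, we may compute $C$, $\fK_*$ and $V_\epsilon$ using only diagonal inputs in which $u$ is uniform and independent of the other entry. For these the information density is $\log2$ times the segment length.

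Let $p$ be the probability of $\mu=\mathsf b$ and $q$ the probability of $s=1$. Then $I/\log2$ equals $1+q(pk-1)$ in the first example, and $k-1-q(pk-1)$ in the second. In both, the optimal strategies are $p\ge1/k$ and $q=0$, and there $V=p\log^22$. So $C=\log2$ in the first example, $C=(k-1)\log2$ in the second, and $V_\epsilon=(\log^22)/k$ in both.

In the first example, the users draw a single mode for the whole block as in \eqref{eq:gamble}, together with $M$ independent uniform codewords in $\{0,1\}^{kn}$. The receiver knows which $J$ bits were kept, and looks for the unique codeword that agrees with them. For every $s^n$ the expected error is at most $\delta''+M2^{-n+\beta\sqrt n}$. With Lemma \ref{lem:derand},
\[
 \log N_n(\epsilon)\ge nC-\beta\sqrt n\log2-O(1).
\]
By \eqref{eq:beta}, this contradicts \eqref{eq:U}.

In the second example, the jammer draws a single mode as in \eqref{eq:gamble}. Take any code. Let $\omega_{m,x}$ be the subnormalized state on $\cK_B$ when $m$ is sent and the channel reads the input word $x$, so that $\sum_x\omega_{m,x}=\Psi_{\cK_B}$. Let $D_m^y$ be the diagonal block of $D_m$ for the output word $y$. In mode $\mu$ the average success probability is
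\[
 \frac1M\sum_{m,x,y}W_\mu(y|x)\tr D_m^y\,\omega_{m,x}.
\]
The transition probability $W_\mu(y|x)$ is either $0$ or $2^{kn-J}Q_\mu(y)$, where $Q_\mu$ is the uniform distribution on the output words of mode $\mu$. The terms with $J\ge n-\beta\sqrt n$ therefore contribute at most $2^{(k-1)n+\beta\sqrt n}/M$. After averaging over $\mu$, the other terms contribute at most $\delta''$, by \eqref{eq:gamble} and because $s^n$ is independent of $\mu$ and $t^n$. An error of at most $\epsilon$ requires success probability at least $\delta>\delta''$. Hence
\[
 \log N_n(\epsilon)\le nC+\beta\sqrt n\log2+O(1).
\]
By \eqref{eq:beta}, this contradicts \eqref{eq:L}.
\end{proof}

\section{Conclusion}

We have refined the capacity formula of \cite{bjk} for arbitrarily varying quantum channels to a second-order expansion with a single-letter dispersion. For $\epsilon<\frac14$, $\epsilon=\frac12$ and $\epsilon>\frac34$, the only assumption is that the sender's input and the receiver's output are finite dimensional. In this range the optimal code size against entangled jammers agrees, up to $o(\sqrt n)$ in the logarithm, with that against memoryless channels from $\fK$. For regular sets the same is true at every error.

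Two questions remain open for sets that are not regular. We do not know for which $\epsilon\in[\frac14,\frac13]\cup[\frac23,\frac34]$ the expansion holds for all channels. We also have no general formula for the second-order term where it fails. The examples suggest that such a formula must involve mixtures of strategies that are not optimal at first order.

\appendix
\section{Proof of Lemma \ref{lem:tangent}}\label{app}

Write $\theta^y:=(1-\frac1n)\kappa(x,y)+\frac1n\pi$. By Fannes' inequality, $f(\theta^y)=F(x,y)+O(n^{-1}\log n)$. Let $y_0$ minimize $f(\theta^y)+\ell(y)$ over $\cY$, and put $\theta:=\theta^{y_0}$ and $H:=h(\theta)$. Since $\theta>0$, the derivative of $f$ at $\theta$ in a traceless Hermitian direction $A$ is $\tr AH$. Differentiating along the segment from $y_0$ to $y$ gives $\tr(\theta^y-\theta)H+\ell(y)-\ell(y_0)\ge0$. Thus
\[
 \tr\theta^yH+\ell(y)\ \ge\ f(\theta)+\ell(y_0)\ \ge\ \min_\cY\big(F(x,\cdot)+\ell\big)-O(n^{-1}\log n).
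\]
As $\|H\|=O(\log n)$, replacing $\theta^y$ by $\kappa(x,y)$ proves \eqref{eq:tangent}.

For \eqref{eq:stable} we need the following estimate. If $a>0$ is a state, $b>0$, $\tr b\le1$ and $\|\log b\|\le K$, then
\begin{equation}\label{eq:NS}
 \tr a(\log a-\log b)^2\le(2+K)\,D(a\|b).
\end{equation}
Let $(a_i,e_i)$ and $(b_j,e_j')$ be the eigenvalues and eigenvectors of $a$ and $b$. As in \cite{ns}, let the random variable $t$ take the value $\log(a_i/b_j)\le K$ with probability $a_i|\langle e_i,e_j'\rangle|^2$. Then $\bE\,t^2$ is the left side of \eqref{eq:NS}, $\bE\,t=D(a\|b)$, and $\bE\,e^{-t}=\tr b\le1$. So \eqref{eq:NS} follows from
\[
 t^2\le(2+K)(e^{-t}-1+t)\qquad(t\le K).
\]
For $t\le0$ this is Taylor's theorem. For $t\ge0$ it follows from $e^{-t}\ge(2-t)/(2+t)$.

Now let $x\in\cX_*$, $\ell=0$ and $F(x,y)\le F_*+n^{-1/4}$. Put $\mu:=\theta^y$ and
\[
 \mu':=\exp(\log\theta-\log\theta_2+\log\mu_2).
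\]
Then $\|\log\mu'\|=O(\log n)$. The inequality $\tr\mu'\le1$ is known (see \cite{cl}), and can be checked directly: for $\chi:=\mu'/\tr\mu'$,
\[
 -\log\tr\mu'=D(\chi\|\theta)-D(\chi_2\|\theta_2)+D(\chi_2\|\mu_2)\ge0 .
\]
We have
\[
 h(\mu)-H=(\log\mu-\log\mu')+(\log\mu_1-\log\theta_1).
\]
In case $(-)$ this is the definition of $h$. In case $(+)$ it holds because $\mu_1=\theta_1$. Taking the expectation in $\mu$ and using \eqref{eq:tangent},
\[
 D(\mu\|\mu')+D(\mu_1\|\theta_1)=f(\mu)-\tr\mu H\le n^{-1/4}+O(n^{-1}\log n).
\]
Both relative entropies are nonnegative. Applying \eqref{eq:NS} to each gives
\[
 \|(h(\mu)-H)\sqrt\mu\|_2^2=O(n^{-1/4}\log n)=o(1).
\]
Moreover, uniform continuity of $f$ and $g$, together with $F_*\le F(x,y)\le F_*+n^{-1/4}$, gives
\[
 \|(h(\mu)-F_*)\sqrt\mu\|_2^2=g(\mu)-2F_*f(\mu)+F_*^2=V(x,y)+o(1).
\]
Since $V$ is bounded, the triangle inequality yields $\tr\mu(H-F_*)^2=V(x,y)+o(1)$. Replacing $\mu$ by $\kappa(x,y)$ changes the left side by $O(n^{-1}\log^2n)$. This proves \eqref{eq:stable}. \qed

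\end{document}
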